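\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\proj}{\operatorname{proj}}

\title{A Short Proof of the First-Order Rates for\\ Linearly Constrained Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kornowski, Padmanabhan, Wang, Zhang and Sra showed that gradients suffice to find stationary points of bilevel programs whose lower level is strongly convex and linearly constrained. Their bound for equality constraints is $\tO(\epsilon^{-2})$ oracle calls. For inequality constraints it is $\tO(d\delta^{-1}\epsilon^{-3})$ or, given exact multipliers, $\tO(\delta^{-1}\epsilon^{-4})$. We give a short proof that treats these settings together and never differentiates a KKT system. A translation makes the feasible set independent of the upper-level variable. A difference quotient of optimal values is then uniformly close to the hyperobjective and has an explicit, bounded gradient. For inequality constraints the same argument gives $\tO(\delta^{-1}\epsilon^{-3})$ calls, with $d$ only inside the logarithm, using no multipliers, active sets or second derivatives.
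\end{abstract}

\section{Introduction}

A bilevel program has the form
\begin{equation}\label{eq:problem}
\text{minimize}_{x\in\X}\ F(x):=f(x,y^*(x)),\qquad\text{where } y^*(x)=\arg\min\nolimits_{y\in S(x)}g(x,y).
\end{equation}
We take $\X\subseteq\R^d$ convex and $g$ strongly convex in $y$. The set $S(x)$ is given either by $Ax-By-b=0$ or by $Ax-By-b\le0$.

Differentiating the hyperobjective $F$ normally requires the Hessian of $g$ \cite{GW}. Kornowski, Padmanabhan, Wang, Zhang and Sra \cite{KPWZS} proved that stationary points of $F$ can nevertheless be found from values and gradients of $f$ and $g$. Their result has three parts, proved by three different constructions, and much of the work goes into following the primal and dual solutions through differentiated KKT systems. It is natural to ask:
\begin{quote}\centering
\emph{Can these rates be proved without differentiating a KKT system?}
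\end{quote}
We show that they can, starting in every case from one elementary lemma (Lemma~\ref{lem:surrogate}).

\subsection{Our contributions}

The results of \cite{KPWZS} are bounds on oracle complexity, and we attain them with variants of the algorithms given there. The common tool is the quotient $F_\sigma=(V_\sigma-V_0)/\sigma$, where $V_\sigma(x)$ is the minimum of $g+\sigma f$ over $S(x)$. It is within $O(\sigma)$ of $F$, its gradient is bounded independently of $\sigma$, and the cost of that gradient grows only like $\log(1/\sigma)$.

\paragraph{(1) Equality constraints.}
We recover \cite[Theorem 3.1]{KPWZS}.

\begin{theorem}[Informal; see Theorem~\ref{thm:eq}]
If $g$ has a Lipschitz Hessian, then $\tO(\epsilon^{-2})$ oracle calls suffice to find an $\epsilon$-stationary point of $F$.
\end{theorem}

The original proof bounds first and second derivatives of the primal and dual solutions, and it needs a routine for approximating multipliers. We replace these steps by one identity involving an averaged Hessian. It shows both that $F$ is smooth and that $\nabla F_\sigma$ is close to $\nabla F$.

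\paragraph{(2) Inequality constraints.}
We recover the $\tO(d\delta^{-1}\epsilon^{-3})$ bound of \cite[Theorem 4.1]{KPWZS}, and we also move $d$ into the logarithm.

\begin{theorem}[Informal; see Theorem~\ref{thm:ineq}(a,b)]
With no assumption on Hessians, multipliers or $y^*$, $\tO(\delta^{-1}\epsilon^{-3})$ oracle calls suffice to find a $(\delta,\epsilon)$-stationary point of $F$. The dependence on $d$ is logarithmic.
\end{theorem}

Here we do not approximate $\nabla F$ at any particular point. Two uniformly close functions have close gradients \emph{on average over a small cube}, and averaged gradients are all that Goldstein stationarity requires. The outer loop is analyzed by one potential inequality. The two-parameter penalty of \cite{KPWZS}, the variance bound on the sphere and the separate regret lemma are not needed. Up to the factor $\log d$, this also answers the question in \cite{KPWZS} of whether a dimension-free rate is possible without multipliers.

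\paragraph{(3) Inequality constraints with known multipliers.}
The remaining bounds of \cite{KPWZS} are $\tO(\alpha^{-1})$ calls for an $\alpha$-accurate hypergradient (Theorem 5.3 there) and $\tO(\delta^{-1}\epsilon^{-4})$ calls overall (Theorem 1.4 there). They follow from (1) and (2) in a few lines, in the sharper form due to Zhao et al.\ \cite{Zhao}.

\begin{theorem}[Informal; see Theorems~\ref{thm:ineq}(c) and~\ref{thm:dual}]
If the optimal multiplier is available and $g$ has a Lipschitz Hessian, then an $\alpha$-accurate hypergradient costs $O(\log(1/\alpha))$ calls. A $(\delta,\epsilon)$-stationary point costs $\tO(\delta^{-1}\epsilon^{-3})$ calls, independently of $d$.
\end{theorem}

The Hessian hypothesis is not listed for these two results in \cite{KPWZS}. It is used in the proof of Lemma 5.2 there, where Taylor remainders of $\nabla g$ are bounded quadratically. Appendix~\ref{app:example} shows that the hypergradient claim is false if the hypothesis is simply dropped.

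\subsection{Related work}

The surrogate $F_\sigma$ comes from the value-function penalty \cite{YZ}. For unconstrained lower levels it was analyzed by Kwon et al.\ \cite{Kwon1} and by Chen, Ma and Zhang \cite{CMZ}, who obtained the rate $\tO(\epsilon^{-2})$. Constrained versions appear in \cite{Kwon2,Jiang,Shen}. In particular, the estimate $|F_\sigma-F|=O(\sigma)$ is known; see \cite[Theorem 4.1]{Shen}. The comparison of gradients in \cite{Shen} assumes strict complementarity and an active set that does not change with $\sigma$.

The averages that we use are Steklov averages, and their finite-difference formula is classical \cite{Gupal,ENW}. Averaging was connected to Goldstein stationarity in \cite{LZJ,KS}. Our outer loop is an instance of the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona \cite{CMO}, with a follow-the-regularized-leader update. Normalized steps with a query at a random point of the step go back to Zhang et al.\ \cite{Zhang}.

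Two later works are closest to ours. Zhao et al.\ \cite{Zhao} reach $\tO(\delta^{-1}\epsilon^{-3})$ when the active constraints can be identified, by treating them as equalities. Their proof then relies on the equality analysis and the outer algorithm of \cite{KPWZS}. Section~\ref{sec:dual} uses their reduction. The preprint \cite{Clarke26} evaluates penalty directions at a random point of a ball, and its Theorem 5.1 bounds the resulting bias by the uniform error in values. Its aim is Clarke stationarity when lower-level solutions are not unique. Section~\ref{sec:primal} uses the same principle on a cube. We claim no priority for these ingredients. Our contribution is to assemble them, after a change of variables that removes the multipliers, into a short and complete proof.

\section{Preliminaries}

Norms are Euclidean or operator norms, and a function is $C$-smooth if its gradient is $C$-Lipschitz. An oracle call returns the value and gradient of $f$ or $g$ at one point. As in \cite{KPWZS}, only oracle calls are counted, so projections onto explicitly given convex sets are free.

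\begin{definition}
For Lipschitz $F:\R^d\to\R$, let $\partial F(x)$ be the convex hull of all limits of gradients $\nabla F(x_n)$ with $x_n\to x$. The Goldstein subdifferential \cite{Goldstein} is $\partial_\delta F(x)=\operatorname{conv}\bigcup_{\|x'-x\|\le\delta}\partial F(x')$, and $x$ is $(\delta,\epsilon)$-stationary if $\dist(0,\partial_\delta F(x))\le\epsilon$. For $F$ that is $C_F$-smooth on $\X$, a point $x$ is $\epsilon$-stationary if the gradient mapping $C_F\big(x-\proj_\X(x-\nabla F(x)/C_F)\big)$ has norm at most $\epsilon$.
\end{definition}

We use Rademacher's theorem (a Lipschitz map is differentiable almost everywhere) and the rate of Nesterov's accelerated projected gradient method.

\begin{fact}[{\cite[Theorem 10.42]{Beck}}]\label{fact:agd}
Let $\varphi$ be $\nu$-strongly convex and $\ell$-smooth, with minimizer $z^*$ over a closed convex set $\K\ni0$. Started at $0$, after $k$ gradients and projections the method returns $z^k\in\K$ with
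\[
\varphi(z^k)-\varphi(z^*)\le(1-\sqrt{\nu/\ell})^k\big(\varphi(0)-\varphi(z^*)+\tfrac\nu2\|z^*\|^2\big).
\]
\end{fact}

\subsection{Assumptions}

The first assumption is in force throughout. The other two are used only where stated.

\begin{assumption}\label{as:basic}
The function $f$ is $L_f$-Lipschitz and $C_f$-smooth. The function $g$ is $C_g$-smooth, and $g(x,\cdot)$ is $\mu$-strongly convex for $x\in\X$. The matrix $B$ has full row rank.
\end{assumption}

\begin{assumption}\label{as:hess}
The Hessian $\nabla^2g(x,y)$ exists and is $S_g$-Lipschitz in $(x,y)$, for $x\in\X$.
\end{assumption}

\begin{assumption}\label{as:dual}
For each $x$, we can query the support of the optimal lower-level multiplier $\lambda^*(x)$.
\end{assumption}

Fix a starting point $x_0\in\X$ and a bound $\Delta\ge F(x_0)-\inf_\X F$. Put
\[
\kappa=C_g/\mu,\qquad B^+=B^\top(BB^\top)^{-1},\qquad a=1+\|B^+A\|,\qquad L=a(1+\kappa)L_f .
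\]
The notation $\tO$ hides one logarithm of a polynomial in the accuracy parameters, the problem constants and their reciprocals. These constants include $\Delta$, the initial gradient norm $\|\nabla_yg(x_0,B^+(Ax_0-b))\|$ and, in Section~\ref{sec:eq}, the diameter of $\X$. We say so explicitly when $d$ enters the logarithm.

\subsection{A fixed feasible set and a surrogate objective}

Substitute $y=B^+(Ax-b)+z$. Then $Ax-By-b=-Bz$, so the constraint becomes $z\in\K$, where
\[
\K=\{z:Bz=0\}\quad\text{or}\quad\K=\{z:Bz\ge0\}.
\]
Neither set depends on $x$. Write $\hat f(x,z)$ and $\hat g(x,z)$ for $f$ and $g$ in the new variables. A call to either costs one oracle call. As functions of $z$ they are translates of $f$ and $g$, so they keep the constants $L_f,C_f,C_g,\mu$. The linear part of the substitution has norm at most $a$, so the chain rule gives:
\begin{itemize}
\item $\nabla\hat f$ is bounded by $aL_f$ and is $a^2C_f$-Lipschitz;
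\item $\hat g$ is smooth, $\nabla_x\hat g$ is $aC_g$-Lipschitz in $z$, and $\nabla_z\hat g$ is $aC_g$-Lipschitz in $x$;
\item under Assumption~\ref{as:hess}, $\nabla^2\hat g$ is $a^3S_g$-Lipschitz.
\end{itemize}

From now on $0<\sigma\le\sigma_0:=\mu/(2C_f)$. For $s\in\{0,\sigma\}$, the function $\hat g+s\hat f$ is $\mu/2$-strongly convex in $z$. Let $z_s(x)$ be its minimizer over $\K$ and $V_s(x)$ its minimum value. Then $F(x)=\hat f(x,z_0(x))$, and we define
\[
F_\sigma(x)=\frac{V_\sigma(x)-V_0(x)}{\sigma}.
\]
The next two lemmas hold for every closed convex set $\K\ni0$. Points $x$ range over $\X$, and derivatives of $V_s$, $F_\sigma$ and $F$ are taken along $\X$.

\begin{lemma}\label{lem:surrogate}
The following hold.
\begin{enumerate}
\item[(i)] $\|z_\sigma(x)-z_0(x)\|\le\sigma L_f/\mu$, and $z_0$ is $a\kappa$-Lipschitz.
\item[(ii)] $|F_\sigma(x)-F(x)|\le\sigma L_f^2/\mu$.
\item[(iii)] $F_\sigma$ is continuously differentiable, with
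\begin{equation}\label{eq:grad}
\nabla F_\sigma(x)=\nabla_x\hat f(x,z_\sigma)+\frac{\nabla_x\hat g(x,z_\sigma)-\nabla_x\hat g(x,z_0)}{\sigma}
\end{equation}
and $\|\nabla F_\sigma(x)\|\le L$. Consequently $F$ is $L$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $u$ and $v$ minimize differentiable functions $\varphi$ and $\psi$ over $\K$, where $\varphi$ is $\nu$-strongly convex. Optimality gives $\langle\nabla\varphi(u),v-u\rangle\ge0\ge\langle\nabla\psi(v),v-u\rangle$, so
\[
\nu\|v-u\|^2\le\langle\nabla\varphi(v)-\nabla\varphi(u),v-u\rangle\le\|\nabla\varphi(v)-\nabla\psi(v)\|\,\|v-u\|.
\]
Take $\varphi=\hat g(x,\cdot)$. The choices $\psi=(\hat g+\sigma\hat f)(x,\cdot)$ and $\psi=\hat g(x',\cdot)$ give the two claims. Comparing $\hat g+\sigma\hat f$ at $x$ and at $x'$ shows in the same way that $z_\sigma$ is Lipschitz.

(ii) By the optimality of $z_0$ and of $z_\sigma$,
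\[
V_0+\sigma\hat f(x,z_\sigma)\le V_\sigma\le V_0+\sigma\hat f(x,z_0).
\]
Thus $F_\sigma(x)$ lies between $\hat f(x,z_\sigma)$ and $\hat f(x,z_0)=F(x)$. By (i), these differ by at most $\sigma L_f^2/\mu$.

(iii) This is Danskin's argument. For $\varphi=\hat g+s\hat f$, optimality gives
\[
\varphi(x',z_s(x'))-\varphi(x,z_s(x'))\le V_s(x')-V_s(x)\le\varphi(x',z_s(x))-\varphi(x,z_s(x)).
\]
Since $\varphi$ is smooth and $z_s$ is Lipschitz, both ends equal $\langle\nabla_x\varphi(x,z_s(x)),x'-x\rangle+O(\|x'-x\|^2)$. This proves \eqref{eq:grad}. By (i), the right side of \eqref{eq:grad} has norm at most $aL_f+aC_gL_f/\mu=L$. By (ii), $F$ is the limit of the $L$-Lipschitz functions $F_\sigma$ as $\sigma\to0$.
\end{proof}

Evaluating $F$ or \eqref{eq:grad} takes at most two strongly convex minimizations, so Fact~\ref{fact:agd} gives the next lemma. The details are in Appendix~\ref{app:cost}.

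\begin{lemma}\label{lem:cost}
Both $F(x)$ and $\nabla F_\sigma(x)$ can be computed to within $\alpha$ with $\tO(\sqrt\kappa)$ oracle calls. The quantities $1/\alpha$, $1/\sigma$ and $\|x-x_0\|$ enter only the logarithm.
\end{lemma}

\section{Linear equality constraints in the lower level}\label{sec:eq}

In this case we run projected gradient descent with $\nabla F_\sigma$ in place of $\nabla F$. Written in the original variables, \eqref{eq:grad} is essentially the finite-difference estimator of \cite{KPWZS}.

\begin{theorem}\label{thm:eq}
Consider \eqref{eq:problem} with equality constraints and $\X$ convex and compact, under Assumptions~\ref{as:basic} and~\ref{as:hess}. Then $\nabla F$ is Lipschitz on $\X$. If $C_F$ is any Lipschitz constant for it, an $\epsilon$-stationary point can be found deterministically with $\tO\big(\sqrt\kappa\,\lceil C_F\Delta\epsilon^{-2}\rceil\big)$ oracle calls.
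\end{theorem}

\subsection{The main step}

\begin{lemma}\label{lem:subspace}
Suppose that $\K$ is a subspace and Assumption~\ref{as:hess} holds. Put $c=(1+a\kappa)(a^2C_f+a^3S_gL_f/\mu)$. Then $F$ is $c(1+a\kappa)$-smooth, and $\|\nabla F_\sigma-\nabla F\|\le c\sigma L_f/\mu$. In particular, $\nabla F(x)$ can be computed to within $\alpha$ with $\tO(\sqrt\kappa)$ calls.
\end{lemma}

\begin{proof}
Use orthonormal coordinates on $\K$, so that $z$ is unconstrained. For a vector $v=(v_x,v_z)$ and a block matrix $H$, define
\[
\Psi(v,H)=v_x-H_{xz}H_{zz}^{-1}v_z .
\]
Let $\bar H$ be the average of $\nabla^2\hat g$ over the segment from $(x,z_0)$ to $(x,z_\sigma)$. The fundamental theorem of calculus, and the optimality of $z_0$ and $z_\sigma$, give
\begin{align*}
\bar H_{xz}(z_\sigma-z_0)&=\nabla_x\hat g(x,z_\sigma)-\nabla_x\hat g(x,z_0),\\
\bar H_{zz}(z_\sigma-z_0)&=\nabla_z\hat g(x,z_\sigma)-\nabla_z\hat g(x,z_0)=-\sigma\nabla_z\hat f(x,z_\sigma).
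\end{align*}
Substituting into \eqref{eq:grad} yields the exact identity
\begin{equation}\label{eq:identity}
\nabla F_\sigma(x)=\Psi\big(\nabla\hat f(x,z_\sigma),\bar H\big).
\end{equation}

Gradients of $\hat f$ and averages of Hessians of $\hat g$ satisfy $\|v_z\|\le L_f$, $\|H_{xz}\|\le aC_g$ and $H_{zz}\succeq\mu I$. For two such pairs, $R=H_{xz}H_{zz}^{-1}$ and its analogue $R'$ have norm at most $a\kappa$, and
$R-R'=[(H-H')_{xz}-R'(H-H')_{zz}]H_{zz}^{-1}$. Hence
\begin{equation}\label{eq:psi}
\|\Psi(v,H)-\Psi(v',H')\|\le(1+a\kappa)\big(\|v-v'\|+\tfrac{L_f}{\mu}\|H-H'\|\big).
\end{equation}

Let $p(x)$ be $\Psi(\nabla\hat f,\nabla^2\hat g)$ evaluated at $(x,z_0(x))$; this is the usual hypergradient formula. By \eqref{eq:identity}, \eqref{eq:psi} and Lemma~\ref{lem:surrogate}(i), the map $p$ is $c(1+a\kappa)$-Lipschitz, and
\[
\|\nabla F_\sigma(x)-p(x)\|\le c\|z_\sigma-z_0\|\le c\sigma L_f/\mu .
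\]
So $F_\sigma\to F$ and $\nabla F_\sigma\to p$ uniformly as $\sigma\to0$, and therefore $\nabla F=p$. For the last claim, take $\sigma=\min\{\sigma_0,\mu\alpha/(2cL_f)\}$ and compute $\nabla F_\sigma(x)$ to within $\alpha/2$ by Lemma~\ref{lem:cost}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
Let $\alpha=\epsilon/5$. At step $t$, use Lemma~\ref{lem:subspace} to compute $G_t$ within $\alpha$ of $\nabla F(x_t)$. Set
\[
x_{t+1}=\proj_\X(x_t-G_t/C_F),\qquad u_t=C_F(x_t-x_{t+1}).
\]
Return $x_t$ as soon as $\|u_t\|\le4\alpha$. Projections are nonexpansive, so the gradient mapping at that point has norm at most $5\alpha=\epsilon$.

The optimality condition for the projection gives $\langle G_t,u_t\rangle\ge\|u_t\|^2$. By smoothness, every earlier step therefore satisfies
\[
C_F\big(F(x_t)-F(x_{t+1})\big)\ge\langle\nabla F(x_t),u_t\rangle-\tfrac12\|u_t\|^2\ge\|u_t\|\big(\tfrac12\|u_t\|-\alpha\big)\ge4\alpha^2 .
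\]
There are at most $C_F\Delta/(4\alpha^2)$ such steps, and each step costs $\tO(\sqrt\kappa)$ calls.
\end{proof}

\section{Linear inequality constraints in the lower level: optimization with a biased oracle}\label{sec:ineq}

Now $\X=\R^d$ and $\K=\{z:Bz\ge0\}$. By Lemma~\ref{lem:surrogate}, $F$ is $L$-Lipschitz, but it need not be differentiable.

\begin{theorem}\label{thm:ineq}
Consider \eqref{eq:problem} with inequality constraints and $\X=\R^d$, under Assumption~\ref{as:basic}. Let $L_F$ be any Lipschitz constant of $F$. A point with $\E\dist(0,\partial_\delta F(x^{\rm out}))\le\epsilon$ can be found within each of the following numbers of oracle calls:
\begin{enumerate}
\item[(a)] $\tO\big(\sqrt\kappa\,L^2\Delta\,\delta^{-1}\epsilon^{-3}\big)$;
\item[(b)] $\tO\big(\sqrt\kappa\,d\,L_F^2\Delta\,\delta^{-1}\epsilon^{-3}\big)$;
\item[(c)] $\tO\big(\sqrt\kappa\,L_F^2\Delta\,\delta^{-1}\epsilon^{-3}\big)$, if Assumptions~\ref{as:hess} and~\ref{as:dual} also hold.
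\end{enumerate}
The logarithm involves $d$ in (a) and (b), and not in (c).
\end{theorem}

Part (b) is included because $L_F$ can be much smaller than $L$. If $y^*$ is $L_y$-Lipschitz, we may take $L_F=L_f(1+L_y)$, written $O(L_fL_y)$ in \cite{KPWZS}. Then (b) is the bound of \cite[Theorem 4.1]{KPWZS}. The logarithm there is expressed through the accuracy $\alpha$ of the function values. That proof incurs a bias $\alpha d/\rho$ with $\rho\le\delta/2$, so its logarithm also involves $d/(\delta\epsilon)$.

We may assume that $\epsilon\le L_F$ and $\delta\epsilon\le\Delta$, since otherwise $x_0$ is already $(\delta,\epsilon)$-stationary. Indeed, the shortest vector $v$ of $\partial_\delta F(x_0)$ has norm at most $L_F$, and if $v\ne0$ then $F(x_0-\delta v/\|v\|)\le F(x_0)-\delta\|v\|$ \cite{Goldstein}.

\subsection{Averaging over a cube}

Put $r=\delta\epsilon/(8L_F)\le\delta/2$ and $\rho=r/\sqrt d$. Let $\xi$ be uniform on $[-\rho,\rho]^d$, so that $\|\xi\|\le r$. Let $\xi^{i\pm}$ be $\xi$ with its $i$th coordinate replaced by $\pm\rho$. For $\Phi:\R^d\to\R$, define the vector $D\Phi(x,\xi)$ by
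\[
D_i\Phi(x,\xi)=\frac{\Phi(x+\xi^{i+})-\Phi(x+\xi^{i-})}{2\rho}.
\]
Directly from the definition,
\begin{equation}\label{eq:sup}
\|D\Phi(x,\xi)\|\le\frac dr\sup|\Phi| .
\end{equation}
Suppose that $\Phi$ is Lipschitz, and let $\bar\Phi(x)=\E\Phi(x+\xi)$. By the fundamental theorem of calculus, $D_i\Phi(x,\xi)$ is the average of $\partial_i\Phi(x+\xi)$ over the coordinate $\xi_i$. Differentiating under the expectation, which dominated convergence permits, gives
\begin{equation}\label{eq:avg}
\nabla\bar\Phi(x)=\E\nabla\Phi(x+\xi)=\E D\Phi(x,\xi).
\end{equation}
The last expression is continuous in $x$, so $\bar\Phi$ is continuously differentiable. For $\Phi=F$, the middle expression shows that $\nabla\bar F(x)$ lies in the convex set $\partial_rF(x)$.

\subsection{The outer loop}

Put $\Gamma=2L_F$. Call a randomized procedure $G$ \emph{admissible} if, for every $x$,
\begin{equation}\label{eq:admissible}
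\|\E G(x)-\nabla\bar F(x)\|\le\epsilon/8\qquad\text{and}\qquad\E\|G(x)\|^2\le\Gamma^2 .
\end{equation}
Each evaluation of $G$ uses fresh randomness.

\begin{algorithm}[h]
\caption{Restarted normalized momentum}\label{alg:outer}
\begin{algorithmic}[1]
\State Set $N=\lceil8\Delta/(\delta\epsilon)\rceil$, $M=\lceil100\Gamma^2/\epsilon^2\rceil$, $\eta=\delta/(2M)$ and $q(m)=\sqrt{\|m\|^2+M\Gamma^2}$.
\For{$k=0,\dots,N-1$}
\State $u_0=x_k$, \ $m_0=0$
\For{$t=0,\dots,M-1$}
\State $v_t=m_t/q(m_t)$, \ $u_{t+1}=u_t-\eta v_t$
\State Draw $w_t$ uniformly from the segment $[u_t,u_{t+1}]$
\State $G_t=G(w_t)$, \ $m_{t+1}=m_t+G_t$
\EndFor
\State $x_{k+1}=u_M$
\EndFor
\State \textbf{Output:} $x^{\rm out}$ drawn uniformly from $x_0,\dots,x_{N-1}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:outer}
If $G$ is admissible, Algorithm~\ref{alg:outer} achieves $\E\dist(0,\partial_\delta F(x^{\rm out}))\le\epsilon$. It evaluates $G$ at $NM=O(L_F^2\Delta\delta^{-1}\epsilon^{-3})$ points, all within $N\delta/2=O(\Delta/\epsilon)$ of $x_0$.
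\end{lemma}

\begin{proof}
Fix a round $k$. We show that the potential $\bar F(u_t)+\eta q(m_t)$ barely grows. Since $w_t$ is uniform on the step and $\|v_t\|\le1$,
\[
\E[\bar F(u_{t+1})-\bar F(u_t)]=-\eta\,\E\langle\nabla\bar F(w_t),v_t\rangle\le-\eta\,\E\langle G_t,v_t\rangle+\eta\epsilon/8 .
\]
By concavity of the square root, and since $q\ge\sqrt M\,\Gamma$,
\[
q(m_{t+1})-q(m_t)\le\frac{2\langle G_t,m_t\rangle+\|G_t\|^2}{2q(m_t)}\le\langle G_t,v_t\rangle+\frac{\|G_t\|^2}{2\sqrt M\,\Gamma}.
\]
The inner products cancel, so the expected potential grows by at most $\eta\big(\epsilon/8+\Gamma/(2\sqrt M)\big)$ per step. Sum over $t$, use $q(m_0)=\sqrt M\,\Gamma$ and $q(m_M)\ge\|m_M\|$, and divide by $\eta M=\delta/2$:
\[
\E\Big\|\frac{m_M}{M}\Big\|\le\frac2\delta\,\E[\bar F(x_k)-\bar F(x_{k+1})]+\frac\epsilon8+\frac{3\Gamma}{2\sqrt M}.
\]

Every $w_t$ is within $\delta/2$ of $x_k$, and $r\le\delta/2$. Hence $\frac1M\sum_t\nabla\bar F(w_t)\in\partial_\delta F(x_k)$. This vector differs from $m_M/M=\frac1M\sum_tG_t$ by a bias of norm at most $\epsilon/8$ plus an average of $M$ martingale differences. Those are orthogonal and have second moments at most $\Gamma^2$, so their average has expected norm at most $\Gamma/\sqrt M$. As $\Gamma/\sqrt M\le\epsilon/10$, we obtain
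\[
\E\dist(0,\partial_\delta F(x_k))\le\frac2\delta\,\E[\bar F(x_k)-\bar F(x_{k+1})]+\frac\epsilon2 .
\]
Finally, average over $k$. Since $\bar F(x_0)\le F(x_0)+L_Fr$ and $\bar F\ge\inf F$, the first term telescopes to at most $2(\Delta+L_Fr)/(N\delta)\le\epsilon/2$.
\end{proof}

\section{Linear inequality constraints in the lower level: building the oracle}

By Lemma~\ref{lem:outer}, each part of Theorem~\ref{thm:ineq} follows once we exhibit an admissible $G$ of the right cost.

\subsection{Oracles without multipliers}\label{sec:primal}

At an individual point, $\nabla F_\sigma$ can be far from $\nabla F$. For example, let $g=\frac12(y_1-x)^2+\frac12(y_2-x)^2$ with $y\ge0$, and let $f=y_1-y_2$. Then $F\equiv0$, but $F_\sigma'(0)=-1$ for every $\sigma$. Averaging removes this discrepancy.

\begin{proof}[Proof of Theorem~\ref{thm:ineq}(a)]
Take $L_F=L$ and $\sigma=\min\{\sigma_0,\ \mu r\epsilon/(16dL_f^2)\}$. Draw $\xi$, and let $G(x)$ be $\nabla F_\sigma(x+\xi)$ computed to within $\epsilon/16$. By Lemma~\ref{lem:cost}, this costs $\tO(\sqrt\kappa)$ calls. By Lemma~\ref{lem:surrogate}(iii), $\|G(x)\|\le L+\epsilon/16\le\Gamma$. Apply \eqref{eq:avg} and \eqref{eq:sup} to $\Phi=F_\sigma-F$, and use Lemma~\ref{lem:surrogate}(ii):
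\[
\|\E\nabla F_\sigma(x+\xi)-\nabla\bar F(x)\|\le\frac dr\cdot\frac{\sigma L_f^2}{\mu}\le\frac\epsilon{16}.
\]
So the bias of $G$ is at most $\epsilon/8$, and $G$ is admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}(b)]
Let $\widetilde F$ be $F$ computed to within $r\epsilon/(8d)$, and put $G(x)=D\widetilde F(x,\xi)$. This uses $2d$ values and hence $\tO(d\sqrt\kappa)$ calls. By \eqref{eq:sup}, $\|G(x)-DF(x,\xi)\|\le\epsilon/8$, so \eqref{eq:avg} gives the bias bound. Each $D_iF$ is an average of $\partial_iF$ over $\xi_i$, so Jensen's inequality gives
\[
\E\|DF(x,\xi)\|^2\le\E\|\nabla F(x+\xi)\|^2\le L_F^2 .
\]
Thus $\E\|G(x)\|^2\le(L_F+\epsilon/8)^2\le\Gamma^2$, and $G$ is admissible.
\end{proof}

\subsection{A pointwise oracle from the multiplier}\label{sec:dual}

The KKT conditions of the lower level read
\[
\nabla_z\hat g(x,z_0(x))=B^\top\lambda^*(x),\qquad\lambda^*(x)\ge0,\qquad\lambda_i^*(x)\,(Bz_0(x))_i=0\ \text{ for all } i.
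\]
Following \cite{Zhao}, we treat the constraints with positive multiplier as equalities and drop the others.

\begin{theorem}\label{thm:dual}
Under Assumptions~\ref{as:basic}, \ref{as:hess} and~\ref{as:dual}, at every $x$ where $y^*$ is differentiable, $\nabla F(x)$ can be computed to within $\alpha$ with $\tO(\sqrt\kappa)$ calls. The logarithm involves $1/\alpha$ and $\|x-x_0\|$, and not $d$.
\end{theorem}

\begin{proof}
Let $\I$ be the support of $\lambda^*(x)$, and let $B_\I$ consist of the corresponding rows of $B$. Let $z^\I$ and $F^\I$ be the lower-level solution and the hyperobjective when $\K$ is replaced by the subspace $\ker B_\I$. By Lemma~\ref{lem:subspace}, it suffices to show that $\nabla F(x)=\nabla F^\I(x)$.

The map $x'\mapsto\lambda^*(x')=(B^+)^\top\nabla_z\hat g(x',z_0(x'))$ is differentiable at $x$. For $i\in\I$, the coordinate $\lambda_i^*$ stays positive near $x$, so $z_0(x')\in\ker B_\I$ for $x'$ near $x$. For $i\notin\I$, it is nonnegative and vanishes at $x$, so $\lambda_i^*(x')=o(\|x'-x\|)$. Hence the projection of $\nabla_z\hat g(x',z_0(x'))$ onto $\ker B_\I$ is $o(\|x'-x\|)$. Strong convexity on this subspace gives $\|z_0(x')-z^\I(x')\|=o(\|x'-x\|)$. Therefore $F(x')-F^\I(x')=o(\|x'-x\|)$, as required.
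\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}(c)]
Let $G(x)$ be the output of Theorem~\ref{thm:dual} at $x+\xi$, with $\alpha=\epsilon/8$. By Lemma~\ref{lem:surrogate}(i), $y^*$ is Lipschitz, so it is almost surely differentiable at $x+\xi$. Thus $\|G(x)-\nabla F(x+\xi)\|\le\epsilon/8$ almost surely. Together with \eqref{eq:avg} and $\|\nabla F\|\le L_F$, this gives both conditions in \eqref{eq:admissible}.
\end{proof}

\section{Limitations and open directions}

Our bounds count oracle calls. For inequality constraints, each inner step also projects onto $\{z:Bz\ge0\}$, which is a quadratic program that involves neither $f$ nor $g$. The change of variables relies on the full row rank of $B$, which \cite{KPWZS} also assumes. The proofs of parts (a) and (b) of Theorem~\ref{thm:ineq} apply to any fixed closed convex feasible set, but not to general constraints that couple $x$ and $y$.

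Without Assumption~\ref{as:hess}, our bound retains a factor $\log d$, even when multipliers are available. We do not know whether this factor can be removed.

\appendix

\section{Proof of Lemma~\ref{lem:cost}}\label{app:cost}

For $s\in\{0,\sigma\}$, let $\varphi=(\hat g+s\hat f)(x,\cdot)$. It is $\nu$-strongly convex with $\nu=\mu/2$, it is $\frac32C_g$-smooth, and
\[
\|\nabla\varphi(0)\|\le Q:=\|\nabla_z\hat g(x_0,0)\|+aC_g\|x-x_0\|+\sigma_0L_f .
\]
By strong convexity, the last factor in Fact~\ref{fact:agd} lies between $\nu\|z^*\|^2$ and $Q\|z^*\|$, so it is at most $Q^2/\nu$. The left side there is at least $\frac\nu2\|z^k-z^*\|^2$. Hence $O\big(\sqrt\kappa\log(2+Q/(\mu\tau))\big)$ calls locate $z_s(x)$ to within $\tau$.

Using these approximations changes $F(x)=\hat f(x,z_0)$ by at most $L_f\tau$. It changes the right side of \eqref{eq:grad} by at most $(a^2C_f+2aC_g/\sigma)\tau$. Take the largest $\tau$ for which both errors are at most $\alpha$. \qed

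\section{A pointwise oracle needs a hypothesis on the Hessian}\label{app:example}

Let $x,y\in\R$ and $f(x,y)=y$, with the constraint $y\ge-1$. Choose a smooth function $\psi$ supported in the unit disc, with $\|\nabla^2\psi\|\le\frac12$ and $\psi(x,y)=\gamma xy$ near the origin, for some $\gamma>0$. For $0<\tau<1$, compare
\[
g_0(x,y)=\tfrac12y^2\qquad\text{and}\qquad g_\tau(x,y)=\tfrac12y^2+\tau^2\psi(x/\tau,y/\tau).
\]
All these problems satisfy Assumption~\ref{as:basic} with the same constants, so their solution maps are uniformly Lipschitz. They all have $|y^*|<1$, and hence $\lambda^*\equiv0$. However, $F'(0)=0$ for $g_0$, while $F'(0)=-\gamma$ for every $g_\tau$.

The values and gradients of $g_0$ and $g_\tau$ agree at the origin and outside the disc of radius $\tau$. Any finite sequence of queries to $g_0$ therefore receives the same answers from $g_\tau$ once $\tau$ is small enough. So under Assumption~\ref{as:basic} alone, even with exact multipliers, no first-order method can guarantee to compute $F'(0)$ with error less than $\gamma/2$.

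\end{document}
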